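\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\D}{\mathcal{D}_0}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Strip Averaging for Orthounimodal Distributionally Robust Optimization: A Short Proof and a Smaller Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Lam, Liu and Zhang on worst-case probabilities over bivariate orthounimodal densities. The theorem states that, under $n$ rectangle constraints, it suffices to optimize over mixtures of $n+3$ uniform distributions on staircases with $12n+3$ steps. The original proof solves a variational problem for the boundary of each level set of the density. We instead average the density vertically within horizontal strips. This preserves feasibility, cannot lower the objective, and turns all level sets into staircases at once. The only other ingredient is a classical Carath\'eodory-type lemma, which we also prove. The argument needs no additional assumption and lowers the number of steps to $m+1\le 2n+1$, where $m$ counts the heights at which the rectangles have horizontal edges. As a function of $m$, this number is optimal.
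\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} orthounimodality, distributionally robust optimization, moment problem, shape constraint, strip averaging}

\section{Introduction}

Shape-constrained distributionally robust optimization (DRO) bounds a probability by its worst case over all distributions that have a given shape and match some estimated quantities. A standard way to compute the bound is to write each such distribution as a mixture of elementary ones and to optimize over the mixing law \citep{Pop,VGK}. This works well when finitely many parameters describe an elementary distribution.

We consider \emph{orthounimodality (OU)}, which requires the density to be non-increasing in each coordinate. \citet{LLZ} proposed this shape constraint for bounding multivariate extreme event probabilities. Its elementary distributions are uniform on arbitrary down-closed sets, so they form an infinite-dimensional family. The main theorem of that paper (Theorem 2 there) shows that in two dimensions only staircases with a bounded number of steps are needed.

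Our contribution is a simpler proof of this theorem, based on one observation. The target event is the region above a graph, so moving mass upward can only raise its probability. Averaging an OU density vertically within a horizontal strip moves mass upward. If the strips are cut along the edges of the constraint rectangles, then no rectangle gains or loses mass. The level sets of the averaged density have at most one step per strip, and these are the required staircases.

We begin with the problem and the existing approach to it (Section \ref{sec:motivation}). We then describe two operations on densities (Section \ref{sec:averaging}), combine them into the main theorem (Section \ref{sec:reduction}), and conclude (Section \ref{sec:conclusion}). The Appendix contains the proofs.

\section{Motivation}\label{sec:motivation}

\subsection{Formulation}

After a translation, the mode is the origin and the tail region is $\D=[0,\infty)^2$. Let $\lambda$ denote planar Lebesgue measure.

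\begin{definition}[Orthounimodality]
A measurable function $f:\D\to[0,\infty]$ is \emph{OU} if it is non-increasing in each variable. A set $K\subset\D$ is \emph{OU} if its indicator $\one_K$ is.
\end{definition}

For an OU function $f$, write
\[
P_f(A)=\int_A f\,d\lambda,\qquad M_X(f)=\int_0^\infty f(0,y)\,dy,\qquad M_Y(f)=\int_0^\infty f(x,0)\,dx .
\]
The last two quantities are the truncated marginal densities at the mode. For an OU set $K$, let $K^X$ and $K^Y$ be the lengths of its intersections with the $x$-axis and the $y$-axis. Then $M_X(\one_K)=K^Y$, $M_Y(\one_K)=K^X$ and $K\subset[0,K^X]\times[0,K^Y]$.

The target event is $S=\{(x,y)\in\D:y\ge g(x)\}$ for an arbitrary measurable $g:[0,\infty)\to[0,\infty]$. The constraints involve $n$ rectangles
\[
B_k=\{(x,y):x_{1k}\le x\le x_{2k},\ y_{1k}\le y\le y_{2k}\}\subset\D,
\]
where $x_{2k}$ and $y_{2k}$ may be infinite. Given finite nonnegative constants $c,u_X,u_Y,a_k,b_k$, the OU-DRO problem is
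\begin{equation}\label{dro}
\begin{aligned}
\max_{f\text{ OU}}\quad & P_f(S)\\
\text{subject to}\quad & P_f(\D)=c,\qquad M_X(f)\le u_X,\qquad M_Y(f)\le u_Y,\\
& a_kc\le P_f(B_k)\le b_kc,\quad k=1,\ldots,n .
\end{aligned}
\end{equation}
Optimal values are understood as suprema, with value $-\infty$ for an infeasible problem.

We call the distinct numbers in $(0,\infty)$ among the $y_{1k}$ and $y_{2k}$ the \emph{edge heights}. We list them as $t_1<\cdots<t_m$ and put $t_0=0$. Thus $0\le m\le 2n$.

\subsection{Challenges in the Existing Reduction}

\citet{LLZ} decompose $f$ into its level sets, relax \eqref{dro} to a problem over mixtures of closed OU sets, and replace each set by a single staircase. To find this staircase, they cut the boundary of the set at up to $4n$ points, which depend on the set, and pose a variational problem on each piece. A case analysis shows that the rectangle constraints are preserved. Each variational problem is shown to have a three-step maximizer by approximation with step functions, a three-case induction on the number of steps, and a compactness argument. Finally, a theorem of \citet{Win} bounds the number of mixture components.

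Most of this work comes from replacing one set by \emph{one} staircase. The theorem concerns mixtures, so replacing a set by a mixture of staircases is just as good, and a linear operation achieves this. Our proof therefore has no variational problem and no approximation or compactness step. It does not reprove the set-by-set replacement, which the theorem does not need.

\subsection{Related Techniques}

We know of no other proof of the theorem. The later work of \citet{LLS} treats OU constraints by sample average approximation, and establishes consistency rather than an exact staircase reduction.

The tools we use are classical. The decomposition into level sets is the layer-cake formula, which is also the starting point of \citet{LLZ}, and our notion of domination adapts their dominating OU sets. Lemma \ref{lem:atoms} is a standard consequence of the theorem of \citet{Ric} and \citet{Rog}, and we give the usual proof. \citet{HKW} likewise use that theorem to obtain Winkler-type conclusions. Lemma \ref{lem:select} is close to Theorem 1 of \citet{YY}, by which the extreme points of the monotone functions $[0,1]^d\to[0,1]$ under finitely many linear constraints are finite mixtures of indicators of nested sets. Cell averages of monotone densities underlie histogram estimation \citep{Bir,BD}, and a related averaging of quantile functions is used in DRO by \citet{PWW}. The inequality in Lemma \ref{lem:average} is a case of Chebyshev's integral inequality. What we add is the observation that averaging in one coordinate yields the staircase reduction.

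\section{Resolution via Strip Averaging}\label{sec:averaging}

We modify a feasible density in several stages, each of which is harmless in the following sense.

\begin{definition}[Domination]
An OU function $\tilde f$ \emph{dominates} an OU function $f$ if $P_{\tilde f}$ and $P_f$ agree on $\D,B_1,\ldots,B_n$, and
\[
M_X(\tilde f)\le M_X(f),\qquad M_Y(\tilde f)\le M_Y(f),\qquad P_{\tilde f}(S)\ge P_f(S).
\]
\end{definition}

Domination is transitive. A function that dominates a feasible solution of \eqref{dro} is itself feasible, and its objective value is at least as large. Our main operation is the following.

\begin{lemma}[Averaging]\label{lem:average}
Let $f$ be a bounded OU function with bounded support. Choose $t_{m+1}>t_m$ such that $f(x,y)=0$ for $y\ge t_{m+1}$. For $j=1,\ldots,m+1$, let
\[
J_j=[t_{j-1},t_j),\qquad f_j(x)=\frac{1}{t_j-t_{j-1}}\int_{J_j}f(x,y)\,dy .
\]
Then each $f_j$ is non-increasing, $f_1\ge\cdots\ge f_{m+1}$, and $f$ is dominated by
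\begin{equation}\label{average}
\bar f(x,y)=\sum_{j=1}^{m+1}f_j(x)\one_{J_j}(y).
\end{equation}
\end{lemma}

Two things remain to be arranged. We need bounded support before averaging, so that the top strip has finite height. After averaging, we need to keep only $n+3$ level sets. A second operation does both jobs. It rests on the following classical fact.

\begin{lemma}[Finitely many atoms]\label{lem:atoms}
Let $\varphi_0,\ldots,\varphi_r$ be real-valued integrable functions on a probability space $(\Omega,G)$. There is a probability measure $G'$ on at most $r+1$ points of $\Omega$ such that
\begin{equation}\label{atoms}
E_{G'}[\varphi_0]\ge E_G[\varphi_0],\qquad E_{G'}[\varphi_i]=E_G[\varphi_i],\quad i=1,\ldots,r .
\end{equation}
\end{lemma}

\begin{lemma}[Selection]\label{lem:select}
Let $c>0$ and let $f$ be feasible for \eqref{dro}. The level sets $C_s=\{f>s\}$, $s>0$, are bounded OU sets. Moreover, $f$ is dominated by a function
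\begin{equation}\label{select}
c\sum_{l=1}^{n+3}p_l\frac{\one_{C_{s_l}}}{\lambda(C_{s_l})}
\end{equation}
with $s_l>0$, $\lambda(C_{s_l})>0$, $p_l\ge0$ and $\sum_l p_l=1$.
\end{lemma}

\section{Reduction to Finite-Dimensional Form}\label{sec:reduction}

We parametrize staircases as in \citet{LLZ}, but leave the number of steps $N$ free. Let $\Theta_N$ consist of the pairs $(z,w)\in(0,\infty)^N\times[0,\infty)^N$ with $w_1>0$. For such a pair, set $\xi_0=0$ and
\[
\xi_i=z_1+\cdots+z_i,\qquad h_i=w_1+\cdots+w_{N+1-i},\qquad R_{z,w}=\bigcup_{i=1}^N[0,\xi_i]\times[0,h_i].
\]
Choosing $(z,w)$ amounts to choosing $0<\xi_1<\cdots<\xi_N$ and $h_1\ge\cdots\ge h_N>0$. Hence every nonempty union of at most $N$ rectangles $[0,r]\times[0,t]$ with $r,t\in(0,\infty)$ is some $R_{z,w}$: discard redundant rectangles, sort the rest by width, and subdivide a step until there are $N$.

The \emph{moment problem} optimizes over the law $Q$ of $(Z,W)\in\Theta_N$. With $R=R_{Z,W}$, it reads
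\begin{equation}\label{moment}
\begin{aligned}
\max_Q\quad & cE_Q\left[\frac{\lambda(S\cap R)}{\lambda(R)}\right]\\
\text{subject to}\quad & cE_Q\left[\frac{R^Y}{\lambda(R)}\right]\le u_X,\qquad cE_Q\left[\frac{R^X}{\lambda(R)}\right]\le u_Y,\\
& a_kc\le cE_Q\left[\frac{\lambda(B_k\cap R)}{\lambda(R)}\right]\le b_kc,\quad k=1,\ldots,n .
\end{aligned}
\end{equation}
The \emph{non-linear program} is its restriction to at most $n+3$ atoms, namely
\begin{equation}\label{nlp}
\text{problem \eqref{moment} with }\ Q=\sum_{l=1}^{n+3}p_l\,\delta_{(z^l,w^l)},\qquad p_l\ge0,\quad \sum_{l=1}^{n+3}p_l=1,\quad (z^l,w^l)\in\Theta_N,
\end{equation}
where the variables are $p_l,z^l,w^l$. All integrands are explicit continuous functions of $(z,w)$, since for $R=R_{z,w}$,
\begin{gather*}
R^X=\xi_N,\qquad R^Y=h_1,\qquad \lambda(R)=\sum_{i=1}^N z_ih_i,\qquad
\lambda(S\cap R)=\sum_{i=1}^N\int_{\xi_{i-1}}^{\xi_i}(h_i-g(x))_+\,dx,\\
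\lambda(B_k\cap R)=\sum_{i=1}^N\big(\min(h_i,y_{2k})-\min(h_i,y_{1k})\big)\int_{\xi_{i-1}}^{\xi_i}\one_{[x_{1k},x_{2k}]}(x)\,dx .
\end{gather*}
For $N=12n+3$ and $c>0$, these are exactly the two problems of \citet{LLZ}. We have multiplied their constraints by $c$, so that $c=0$ also makes sense.

Each $Q$ defines a mixture of uniform distributions with total mass $c$ and density
\begin{equation}\label{fQ}
f_Q(x,y)=E_Q\left[\frac{c\,\one_R(x,y)}{\lambda(R)}\right].
\end{equation}
Selecting, averaging and selecting again turns any feasible density into one of this form.

\begin{proposition}\label{prop:dominate}
Let $c>0$ and $N\ge m+1$. Every feasible solution of \eqref{dro} is dominated by $f_Q$ for some probability measure $Q$ on at most $n+3$ points of $\Theta_N$.
\end{proposition}

This leads to the main theorem. Since $m\le2n$, it applies to $N=2n+1$. It also applies to $N=12n+3$, which is Theorem 2 of \citet{LLZ}.

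\begin{theorem}\label{thm:main}
For every $N\ge m+1$, the following statements hold.
\begin{description}
\item[(1)] Problems \eqref{dro}, \eqref{moment} and \eqref{nlp} share one optimal value. If $Q^*$ is optimal for \eqref{moment}, then $f_{Q^*}$ is optimal for \eqref{dro}.
\item[(2)] Let $0\le l_{\bar F}\le u_{\bar F}$, and let the total mass $c$ be an additional variable in $[l_{\bar F},u_{\bar F}]$ in both \eqref{dro} and \eqref{nlp}. The two optimal values are again equal. If $(c^*,p^*,z^*,w^*)$ is optimal for this version of \eqref{nlp}, then \eqref{fQ} with $c=c^*$ and $Q=\sum_l p_l^*\delta_{(z^{*l},w^{*l})}$ is optimal for this version of \eqref{dro}.
\end{description}
\end{theorem}

The two variants discussed by \citet{LLZ} are covered as well. First, domination preserves each $P_f(B_k)$ exactly, so the same proof handles unconditional constraints $a_k\le P_f(B_k)\le b_k$. Second, they refine the step count to $3(4n-n'+1)$, where $n'$ counts the lower endpoints equal to $0$ and the upper endpoints equal to $\infty$. This follows from Theorem \ref{thm:main} because $m\le4n-n'$. In the example of their Section 7.1, where $n=10$ and $m=5$, their general and refined counts are $123$ and $33$, while $6$ steps suffice.

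The next result is not needed for Theorem \ref{thm:main}. It shows that the step count is optimal in terms of $m$; we make no such claim in terms of $n$.

\begin{proposition}\label{prop:sharp}
For every $m\ge2$, there is a feasible instance of \eqref{dro} with $m$ edge heights for which \eqref{moment} is infeasible whenever $N\le m$.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

We derived the finite-dimensional reduction of bivariate OU-DRO from two operations on densities: averaging within strips and selecting finitely many level sets. The argument also lowers the number of steps from $12n+3$ to at most $2n+1$. It relies on the dimension being two, since the averages $f_j$ are then univariate and their level sets are intervals. In higher dimensions these level sets are general OU sets, and the reduction would need a further idea.

\appendix
\section*{Appendix}

The only outside results used below are Tonelli's theorem and the separation of a point from a convex set in finite dimension.

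\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:average}]
Monotonicity of $f$ in $x$ makes each $f_j$ non-increasing. Monotonicity in $y$ gives $f_j(x)\ge f(x,t_j)\ge f_{j+1}(x)$ for $j\le m$. Hence $\bar f$ is OU. Also $\bar f(x,0)=f_1(x)\le f(x,0)$, so $M_Y(\bar f)\le M_Y(f)$.

For every $x$, the functions $\bar f(x,\cdot)$ and $f(x,\cdot)$ have the same integral over each $J_j$, and both vanish on $[t_{m+1},\infty)$. Their integrals therefore agree over every interval with endpoints in $\{t_0,\ldots,t_m,\infty\}$. Taking $x=0$ gives $M_X(\bar f)=M_X(f)$. Integrating in $x$ shows that $P_{\bar f}$ and $P_f$ agree on $\D$ and on each $B_k$.

Finally, fix $x$ and $j$. The set $U=\{y\in J_j:y\ge g(x)\}$ is a final segment of $J_j$. If it has positive length, then the mean of the non-increasing function $f(x,\cdot)$ over $U$ is at most its mean $f_j(x)$ over $J_j$. So in all cases
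\[
\int_U f(x,y)\,dy\le\int_U\bar f(x,y)\,dy .
\]
Summing over $j$ and integrating in $x$ gives $P_f(S)\le P_{\bar f}(S)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:atoms}]
We first show, by induction on $q$, that the mean of an integrable random vector $V:\Omega\to\mathbb R^q$ lies in the convex hull of $V(\Omega)$. The case $q=0$ is trivial. For $q\ge1$, translate so that $E_G[V]=0$, and suppose that $0$ is not in the convex hull. By separation, some nonzero linear functional $L$ is nonnegative on $V(\Omega)$. Since $E_G[L(V)]=0$, the event $\Omega'=\{L(V)=0\}$ has probability one. On $\Omega'$, the vector $V$ takes values in a space of dimension $q-1$. By induction, $0$ lies in the convex hull of $V(\Omega')$, a contradiction.

Taking $V=(\varphi_0,\ldots,\varphi_r)$, we see that some finitely supported probability measure satisfies \eqref{atoms}. Choose one with the fewest atoms, say $\sum_l p_l\delta_{\omega_l}$ with all $p_l>0$. If it has more than $r+1$ atoms, then the $r+1$ equations
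\[
\sum_l v_l=0,\qquad \sum_l v_l\varphi_i(\omega_l)=0,\quad i=1,\ldots,r,
\]
have a solution $v\ne0$. Choose its sign so that $\sum_l v_l\varphi_0(\omega_l)\ge0$. By the first equation, some $v_l$ is negative. Increase $\tau$ from $0$ until one of the weights $p_l+\tau v_l$ first vanishes. The resulting probability measure satisfies \eqref{atoms} with fewer atoms, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:select}]
Each $C_s$ is OU because $f$ is. It is bounded because $sC_s^Y\le M_X(f)\le u_X$ and $sC_s^X\le M_Y(f)\le u_Y$. The quantities $C_s^X$, $C_s^Y$ and $\lambda(A\cap C_s)$, for measurable $A\subset\D$, are monotone in $s$ and hence measurable.

Let $\Omega=\{s>0:\lambda(C_s)>0\}$, and define $G(ds)=\lambda(C_s)\,ds/c$ on $\Omega$. The identity $f=\int_0^\infty\one_{C_s}\,ds$ holds at every point of $\D$. Integrating it over $A$ and along the two axes gives
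\[
c\int_\Omega\frac{\lambda(A\cap C_s)}{\lambda(C_s)}\,dG=P_f(A),\qquad
c\int_\Omega\frac{C_s^Y}{\lambda(C_s)}\,dG\le M_X(f),\qquad
c\int_\Omega\frac{C_s^X}{\lambda(C_s)}\,dG\le M_Y(f),
\]
where the inequalities come from dropping the levels $s\notin\Omega$. The case $A=\D$ shows that $G$ is a probability measure.

Apply Lemma \ref{lem:atoms} with $r=n+2$. Take $\varphi_0$ to be the first integrand with $A=S$. Take $\varphi_1,\ldots,\varphi_r$ to be the first integrand with $A=B_1,\ldots,B_n$, together with the other two integrands. Write the resulting measure as $G'=\sum_{l=1}^{n+3}p_l\delta_{s_l}$, allowing zero weights, and let $\tilde f$ be the OU function \eqref{select}, which has mass $c$. When $G'$ replaces $G$, the three left-hand sides above become $P_{\tilde f}(A)$, $M_X(\tilde f)$ and $M_Y(\tilde f)$. By \eqref{atoms}, $\tilde f$ dominates $f$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dominate}]
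By Lemma \ref{lem:select}, the given solution is dominated by a bounded OU function with bounded support. By Lemma \ref{lem:average}, that function is dominated by some $\bar f$ of the form \eqref{average}. By Lemma \ref{lem:select} again, $\bar f$ is dominated by a mixture \eqref{select} of $n+3$ of its own level sets, each bounded and of positive area.

Let $C=\{\bar f>s\}$ be one of these sets, so that
\[
C=\bigcup_{j=1}^{m+1}\{x:f_j(x)>s\}\times J_j .
\]
By Lemma \ref{lem:average}, the sets $\{f_j>s\}$ are initial segments of $[0,\infty)$, possibly empty, with lengths $r_1\ge\cdots\ge r_{m+1}$. Since $C$ is bounded and has positive area, $0<r_1<\infty$. Put
\[
R=\bigcup_{j:\,r_j>0}[0,r_j]\times[0,t_j].
\]
This is a union of at most $m+1\le N$ rectangles, so $R=R_{z,w}$ for some $(z,w)\in\Theta_N$. It differs from $C$ only within finitely many line segments, and
\[
R^X=r_1=C^X,\qquad R^Y=\max\{t_j:r_j>0\}\le C^Y .
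\]
Replacing each $C$ in the mixture by its $R$ thus leaves the measure unchanged and does not increase $M_X$ or $M_Y$. The result is the required $f_Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(1): For every $Q$, the function $f_Q$ is OU, being a mixture of OU functions. By Tonelli's theorem,
\[
P_{f_Q}(A)=cE_Q\left[\frac{\lambda(A\cap R)}{\lambda(R)}\right],\qquad
M_X(f_Q)=cE_Q\left[\frac{R^Y}{\lambda(R)}\right],\qquad
M_Y(f_Q)=cE_Q\left[\frac{R^X}{\lambda(R)}\right].
\]
So $Q$ is feasible for \eqref{moment} if and only if $f_Q$ is feasible for \eqref{dro}, and their objective values agree. Writing $\operatorname{val}$ for the optimal value, we obtain
\[
\operatorname{val}\eqref{nlp}\le\operatorname{val}\eqref{moment}\le\operatorname{val}\eqref{dro}.
\]
For $c>0$, Proposition \ref{prop:dominate} gives $\operatorname{val}\eqref{dro}\le\operatorname{val}\eqref{nlp}$. For $c=0$, all three values are $0$. If $Q^*$ is optimal for \eqref{moment}, then $f_{Q^*}$ is feasible for \eqref{dro} and attains the common value.

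(2): Take the supremum over $c\in[l_{\bar F},u_{\bar F}]$ in the equality $\operatorname{val}\eqref{dro}=\operatorname{val}\eqref{nlp}$ of part (1). By the identities above with $c=c^*$, the stated density is feasible and attains this supremum.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
As rectangles, take $A_\infty=[0,1]\times[m,\infty)$ and the unit squares $A_{ij}=[i-1,i]\times[j-1,j]$ with $1\le j\le m$ and $1\le i\le m+2-j$. Their edge heights are $1,\ldots,m$. Let $n$ be the number of rectangles, and set $c=1$, $a_k=b_k=1/n$ and $u_X=u_Y=(m+1)/n$, with any $g$. The set $\bigcup_{j=1}^{m+1}[0,m+2-j]\times[0,j]$ has area $n$, and the uniform density on it is feasible for \eqref{dro}.

Now let $Q$ be feasible for \eqref{moment}, and read inclusions up to null sets. The rectangles carry all the mass, so $R$ lies in their union almost surely. Since $R$ is OU, we have $\lambda(R\cap A_{ij})\le\lambda(R\cap A_{11})$. After division by $\lambda(R)$, both sides have mean $1/n$, so equality holds almost surely. As $\lambda(R\cap A_{11})>0$, the set $R$ meets $A_{22}$. It therefore contains $A_{11}$, and hence every $A_{ij}$.

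Thus $R$ almost surely has steps at each of the heights $1,\ldots,m$. With positive probability we also have $\lambda(R\cap A_\infty)>0$, which requires a further step above height $m$. Hence $N\ge m+1$.
\end{proof}

\end{document}
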